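# A Short Proof of the Burer–Monteiro Optimality Test for Regular Points via Shadow Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short, self-contained proof of the optimality test of Burer and Monteiro for semidefinite programs (SDPs) in standard form. The test says that if the constraint gradients at a factor $R$ are linearly independent, and if $R$ with a zero column appended is a local minimum of the factored problem, then $RR^T$ and the associated multipliers solve the SDP and its dual. Earlier proofs invoke the second-order necessary conditions of nonlinear programming. Ours uses neither these conditions nor the Lagrange multiplier rule. One contraction produces a vector of shadow prices, and one inequality shows that this vector is dual feasible and closes the duality gap.

**Keywords:** semidefinite programming, low-rank factorization, local minima, shadow prices, duality.

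## 1 Introduction

Low-rank factorization is a standard way of solving large semidefinite programs. Given real symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\Re^m$, one replaces the SDP

$$\min\{C\bullet X : A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\} \tag{1}$$

by the nonconvex program

$$(N_r)\qquad \min\{C\bullet(RR^T) : A_i\bullet(RR^T)=b_i,\ i=1,\dots,m,\ R\in\Re^{n\times r}\}.$$

In [5], Burer and Monteiro support this approach with two results. The first, which they quote from Barvinok [2] and Pataki [13], bounds the rank of some optimal solution. The second, their Proposition 2.5, is the main theorem proved in their paper and is our subject. Call $R$ *regular* if $A_1R,\dots,A_mR$ are linearly independent. The theorem says that a regular local minimum $R$ of $(N_r)$ yields optimal solutions of (1) and its dual whenever $[R\ \ 0]$ is a local minimum of $(N_{r+1})$.

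Several authors have returned to this result. In [10], Journée, Bach, Absil and Sepulchre treated convex objectives for a special class of constraints. Boumal, Voroninski and Bandeira [4] gave a Riemannian version, and Levin, Kileel and Boumal [11] placed it in a general theory of parametrizations. The shortest treatment we know is Lemma 1 of Cifuentes [6]. Each of these works reaches the conclusion through the second-order necessary conditions, which in [5] are stated without proof as Proposition 2.3. Given those conditions, only a few lines remain, so most of the work lies in the conditions themselves.

A proof that avoids them must answer two questions:

**Q1** Where does the dual solution come from, if not from the multiplier rule?

**Q2** Why is its slack matrix positive semidefinite, if not by a Hessian inequality?

To answer Q1, we adjust $R$ to follow a small change in $b$ and record the first-order change in cost. To answer Q2, we bring in a new column at these prices and rescale. The result is a single inequality that contains both dual feasibility and the absence of a duality gap.

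The ingredients are not new. Pricing an entering column is the reduced-cost test of the simplex method, and our contraction is the quadratic case of the classical argument of Lyusternik and Graves (see [8]). The closest precedent is the work of Haeffele and Vidal [9], who build on Bach, Mairal and Ponce [1]. They test a local minimum having a zero column by rescaling and by inserting a small new column. Their problems have a differentiable loss in place of the equations of (1). Our contribution is to combine these devices, with the shadow prices taking the role of the gradient of the loss.

Section 2 contains the complete proof. Section 3 compares it with the usual one, extends it to differentiable convex objectives, and shows that the theorem fails over the rational numbers. Section 4 concludes.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $U\bullet W$ for $\operatorname{trace}(U^TW)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. For $X\in\mathcal S^n$, let $\mathcal A(X)=(A_1\bullet X,\dots,A_m\bullet X)^T$. The matrix $[R\ \ d]$ is $R$ with the column $d$ appended. We allow any $r\ge1$ in $(N_r)$.

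## 2 The Low-rank Formulation

In this section, we recall the dual problem and the rank bound, and then prove the optimality test. Beyond linear algebra, we use only the contraction principle: a map of a closed Euclidean ball into itself with Lipschitz constant less than one has a fixed point.

### 2.1 The dual problem and the rank bound

The dual of (1) is

$$\max\Big\{b^Ty : S=C-\sum_{i=1}^m y_iA_i,\ S\succeq0\Big\}. \tag{2}$$

If $X$ is feasible for (1) and $(S,y)$ is feasible for (2), then

$$C\bullet X-b^Ty=S\bullet X\ge0. \tag{3}$$

Hence a feasible pair with $C\bullet X\le b^Ty$ is optimal and satisfies $S\bullet X=0$.

For completeness we include the rank bound, Theorem 2.2 of [5]. The proof is the standard one (see [13]). We do not claim to simplify it, and nothing below depends on it.

**Theorem 2.1 (Barvinok, Pataki)** *If (1) has an optimal solution, then it has one whose rank $r$ satisfies $r(r+1)/2\le m$.*

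**Proof.** Let $X=RR^T$, with $R\in\Re^{n\times r}$, be optimal and of least rank $r$. If $r(r+1)/2>m$, then $\mathcal A(R\Delta R^T)=0$ for some nonzero $\Delta\in\mathcal S^r$. Scale $\Delta$ so that its eigenvalues lie in $[-1,1]$ and one of them is $1$. The matrices $R(I\pm\Delta)R^T$ are feasible with midpoint $X$, so both are optimal. But $R(I-\Delta)R^T$ has rank less than $r$, a contradiction. ■

### 2.2 The optimality test

We first show that a regular point can follow any small change in the right-hand side, at a cost that is linear to first order.

**Lemma 2.2** *Let $R$ be a regular feasible point of $(N_r)$. There exists $y\in\Re^m$ such that, for every sufficiently small $u\in\Re^m$, some matrix $R_u=R+\mathcal O(\|u\|)$ satisfies*

$$\mathcal A(R_uR_u^T)=b+u,\qquad C\bullet(R_uR_u^T)=C\bullet(RR^T)+y^Tu+\mathcal O(\|u\|^2).$$

**Proof.** By regularity, the linear map $E\mapsto(2A_iR\bullet E)_{i=1}^m$ from $\Re^{n\times r}$ to $\Re^m$ is onto. Let $B$ be a linear right inverse, and define $y$ by $y^Tv=2\,CR\bullet B(v)$ for all $v\in\Re^m$. For $P=R+B(v)$, expansion gives

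$$\mathcal A(PP^T)=b+v+Q(v),\qquad C\bullet(PP^T)=C\bullet(RR^T)+y^Tv+\mathcal O(\|v\|^2),$$

where $Q(v)=\mathcal A(B(v)B(v)^T)$. Since $Q$ is homogeneous quadratic, there is $K>0$ with

$$\|Q(v)-Q(v')\|\le K(\|v\|+\|v'\|)\,\|v-v'\|\quad\text{for all }v,v'.$$

If $8K\|u\|\le1$, then $v\mapsto u-Q(v)$ maps the ball $\|v\|\le2\|u\|$ into itself with Lipschitz constant at most $1/2$. Its fixed point satisfies $v+Q(v)=u$, and so $v=u+\mathcal O(\|u\|^2)$. Take $R_u=R+B(v)$. ■

The entries of $y$ are the *shadow prices* of the constraints. Optimality has played no part so far, and it is used only once in the next proof.

**Theorem 2.3** *Let $R\in\Re^{n\times r}$ be regular, and suppose that $[R\ \ 0]$ is a local minimum of $(N_{r+1})$. Then there is a unique $y\in\Re^m$ for which $S=C-\sum_iy_iA_i$ satisfies $SR=0$. Moreover, $X=RR^T$ and $(S,y)$ are optimal for (1) and (2), and $C\bullet X=b^Ty$.*

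**Proof.** Take $y$ from Lemma 2.2 and put $S=C-\sum_iy_iA_i$. Fix $d\in\Re^n$, let $w=b-\mathcal A(dd^T)$, and for small $t>0$ define

$$V_t=\frac1{\sqrt{1+t}}\,\big[\,R_{tw}\ \ \sqrt t\,d\,\big].$$

Then $(1+t)\,\mathcal A(V_tV_t^T)=b+tw+t\mathcal A(dd^T)=(1+t)b$, so $V_t$ is feasible. Also $V_t\to[R\ \ 0]$ as $t\to0$. Local minimality therefore gives

$$0\le(1+t)\big(C\bullet(V_tV_t^T)-C\bullet X\big)=t\big(y^Tw+d^TCd-C\bullet X\big)+\mathcal O(t^2). \tag{4}$$

Divide by $t$ and let $t\to0$. Since $y^Tw+d^TCd=b^Ty+d^TSd$, we obtain

$$d^TSd\ \ge\ C\bullet X-b^Ty\qquad\text{for all }d\in\Re^n. \tag{5}$$

A quadratic form that is bounded below is nonnegative, so $S\succeq0$. Taking $d=0$ gives $C\bullet X\le b^Ty$. By (3), the pair is optimal, $C\bullet X=b^Ty$, and $\|S^{1/2}R\|^2=S\bullet X=0$. Thus $SR=0$. Finally, the equation $CR=\sum_iy_iA_iR$ determines $y$ because $R$ is regular. ■

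Theorem 2.3 gives Proposition 2.5 of [5] at full strength. The multiplier $y^*$ of that proposition is defined by $S^*R=0$, so it equals our $y$. We have proved that it exists, and we have not used the assumptions in [5] that $r<n$ and that (1) and (2) are solvable with zero duality gap.

## 3 The Scope of the Argument

In this section, we discuss what the proof removes and what it keeps. None of this is needed for Theorem 2.3.

### 3.1 Comparison with the second-order proof

Written out in full, the usual proof has five steps:

1. Construct feasible arcs with prescribed tangents, using the implicit function theorem.
2. Derive the multiplier rule, which gives $y$ and $SR=0$.
3. Expand the Lagrangian to second order along the arcs, which gives a Hessian inequality on the tangent space.
4. Check that $[0\ \ d]$ is tangent at $[R\ \ 0]$, which gives $S\succeq0$.
5. Apply weak duality.

For the first three steps, see [7]. They can also be carried out by the penalty method of McShane [12], as in [3, Section 3.1]. One then proves convergence of penalized minimizers and of their multiplier estimates, and passes to the limit in a Hessian inequality along varying tangent spaces.

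Our proof keeps step 5 and a special case of step 1, which is proved in Lemma 2.2. Steps 2, 3 and 4 are replaced by the one line (4). Two choices make this possible. First, the new column enters with weight $\sqrt t$, so its effect on the cost and the constraints is exactly linear in $t$. Second, the factor $1/\sqrt{1+t}$ puts the duality gap into the same inequality. Stationarity then follows at the end and needs no argument of its own.

### 3.2 Differentiable convex objectives

Because the argument is of first order, it applies to objectives that have no Hessian. Versions of the following result for twice differentiable objectives appear in [10] and [11].

**Proposition 3.1** *Let $f:\mathcal S^n\to\Re$ be convex and differentiable, and let $V\in\Re^{n\times(r+1)}$ be a regular local minimum of $f(VV^T)$ subject to $\mathcal A(VV^T)=b$. If $\operatorname{rank}V\le r$, then $X=VV^T$ minimizes $f$ over the feasible set of (1).*

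**Proof.** Right multiplication by an orthogonal matrix preserves all the hypotheses and leaves $X$ unchanged. We may therefore assume that $V=[R\ \ 0]$ with $R$ regular. Put $C=\nabla f(X)$, and define $y$, $S$ and $V_t$ as in the proof of Theorem 2.3. Since $V_tV_t^T=X+\mathcal O(t)$, we have

$$0\le f(V_tV_t^T)-f(X)=C\bullet(V_tV_t^T-X)+o(t).$$

The equality in (4) now yields (5), so $X$ solves (1) for this $C$. By convexity, $f(X')\ge f(X)+C\bullet(X'-X)\ge f(X)$ for every feasible $X'$. ■

### 3.3 Why an analytic step remains

One might hope to replace the fixed point in Lemma 2.2 by a rational formula. The next result shows that the theorem does not follow from the axioms of an ordered field, so every proof must use some further property of the real numbers. We rely on Fermat's theorem that all rational solutions of $z^2=x^3-x$ have $z=0$ (see [14, Chapter III]).

**Proposition 3.2** *Theorem 2.3 is false if the data and all variables are restricted to the rational numbers.*

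**Proof.** Let $n=3$ and $r=2$, and minimize $-X_{33}$ subject to

$$X_{12}=X_{13}=X_{23}=0,\qquad X_{11}-X_{33}=1,\qquad X_{22}+X_{33}=1,\qquad X\succeq0.$$

The feasible matrices are $\operatorname{Diag}(1+s,1-s,s)$ with $0\le s\le1$, and the objective value is $-s$. Let $R$ consist of the first two columns of the identity matrix, so that $RR^T$ corresponds to $s=0$ and is not optimal. A combination of the five constraint matrices is determined by its first two columns, so $R$ is regular.

If $V$ is a rational feasible point of $(N_3)$, then $(\det V)^2=s-s^3$. Fermat's theorem with $x=-s$ gives $s\in\{0,1\}$. Near $[R\ \ 0]$ we must then have $s=0$, so $[R\ \ 0]$ is a local minimum among rational matrices. ■

## 4 Final Remarks

We have derived the optimality test for regular points from one contraction and one inequality. The proof also describes what happens when the test fails. If $R$ is regular and feasible and some $d$ violates (5), then the equality in (4) shows that $V_t$ is feasible and strictly better than $[R\ \ 0]$ for all small $t>0$. This is the kind of improving step required by the rank-increasing scheme of [5].

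Our argument concerns local minima, as does the theorem of [5]. The results of [4, 6, 11] also cover points that are only second-order critical. For such points the Hessian inequality is the hypothesis, and the earlier proofs remain the appropriate ones.

## References

[1] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.

[2] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, 13:189–202, 1995.

[3] D.P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

[4] N. Boumal, V. Voroninski, and A.S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Communications on Pure and Applied Mathematics*, 73:581–608, 2020.

[5] S. Burer and R.D.C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Mathematical Programming*, 95:329–357, 2003. Statement numbers refer to the manuscript of March 9, 2001.

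[6] D. Cifuentes. On the Burer–Monteiro method for general semidefinite programs. arXiv:1904.07147, 2019.

[7] R. Fletcher. *Practical Methods of Optimization*. John Wiley & Sons, second edition, 1987.

[8] L.M. Graves. Some mapping theorems. *Duke Mathematical Journal*, 17:111–114, 1950.

[9] B.D. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

[10] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20:2327–2351, 2010.

[11] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

[12] E.J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80:922–925, 1973.

[13] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23:339–358, 1998.

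[14] J.H. Silverman and J. Tate. *Rational Points on Elliptic Curves*. Springer, 1992.
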